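# Flow Matching on Gaussian Mixtures: When is the Map from Standard Noise Optimal?

Claude

*Autonomous unpublished manuscript*

## Abstract

Flow matching with the independent coupling and a scalar schedule defines a map $T_1$ from $\mathcal N(0,I)$ to a target law. We determine when $T_1$ is the quadratic-cost optimal-transport map, for every target that is a finite mixture of non-degenerate Gaussians. The dimension, weights, means and covariances are otherwise arbitrary. Four conditions are equivalent: the target is an orthogonal product of one-dimensional mixtures and concentric spherical mixtures; the Jacobian of $T_1$ is symmetric on some non-empty open set; $T_1$ is optimal; and the velocity gradients commute along every trajectory. In particular, the exact sampler for a finite data set, stopped at any one intermediate time, is optimal if and only if the data form a rectangular grid with product weights. The proof continues the flow to complex time and large complex noise, where the contributions of the components can be separated and computed.

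## 1 Introduction

*One sentence: for a Gaussian mixture, an optimal endpoint forces commutation along the whole path.*

Flow matching [AV23; Lip+23; LGL23] and the probability-flow ODE [Son+21] turn Gaussian noise into data by the same deterministic map, which is also the heat-flow map of Kim and Milman [KM12]. Khrulkov et al. [Khr+23] conjectured that it is the optimal-transport (OT) map. It is so for one-dimensional targets, for radial targets and for products of these. Lavenant and Santambrogio [LS22] refuted the conjecture, following a counterexample of Tanana [Tan21] with an anisotropic Gaussian reference. This leaves the question of which targets have the property.

Between two Gaussians, the note [Noo26] shows that the maps agree exactly when the covariances commute; see also [HCD25]. Its converse rests on a closed formula for $T_1$, and no such formula is known once the flow is nonlinear. The Jacobian of $T_1$ is then a time-ordered exponential of symmetric matrices, and such a product can be symmetric although its factors do not commute. The argument of [LS22] avoids this difficulty by assuming optimality along a whole evolution and differentiating in time, so it does not decide a given target. For point-mass targets, particular configurations are compared with OT in [Pie+26; HL26].

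We settle the question for a standard Gaussian source and all finite mixtures of non-degenerate Gaussians. These targets are dense, in Wasserstein distance, among all laws with finite second moment.

**Contributions.**

1. A classification of the mixtures in this class for which $T_1=T_{\rm OT}$ (Theorem 1). Optimality is assumed only at the endpoint, and no genericity is assumed of the mixture.
2. A criterion for early-stopped sampling from an arbitrary finite data set (Corollary 1).
3. A method that converts symmetry of the endpoint Jacobian into infinitely many identities, whose leading terms involve only the end of the flow (Proposition 1).

**What is new, and what is borrowed.** The sufficiency of our conditions is essentially in [KM12]. The new statement is their necessity. Seeking obstructions in a variational equation in complex time is an idea from Ziglin's work on non-integrability [Zig82]. Separating exponentials by a Phragmén–Lindelöf argument is in the spirit of Ilyashenko [Ily91]. We use no theorem from these two works.

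## 2 Setup

*One sentence: an explicit velocity field, its endpoint, and the list of exceptional targets.*

Let $X_0\sim\mathcal N(0,I_d)$ and $X_1\sim\mu$ be independent, where

$$\mu=\sum_{k=0}^K w_k\,\mathcal N(m_k,\Sigma_k),\qquad w_k>0,\quad \Sigma_k\succ0,\tag{1}$$

and the pairs $(m_k,\Sigma_k)$ are distinct. This representation is unique up to order.

**Schedules.** Take a $C^1$ interpolant $aX_0+bX_1$ from $X_0$ to $X_1$, with $a,b\ge0$ never both zero. Dividing by $\sqrt{a^2+b^2}$ and changing time reduces its flow to that of $X_t=\sqrt{1-t^2}\,X_0+tX_1$, with the same endpoint map. We use this schedule throughout. With $C_k(t)=(1-t^2)I+t^2\Sigma_k$, the marginal density and velocity are

$$\rho_t=\sum_k w_k\,\mathcal N(tm_k,C_k(t)),\qquad v(x,t)=\frac{x+\nabla\log\rho_t(x)}{t}.\tag{2}$$

The singularity at $t=0$ is removable. The field is real-analytic on $\mathbb R^d\times[0,1]$ and grows at most linearly.

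**The two maps.** The flow $\Phi_t$ of $v$ consists of real-analytic diffeomorphisms, and $T_1:=\Phi_1$. Its Jacobian solves $\partial_tD\Phi_t=A_t\,D\Phi_t$, where the generator $A_t=Dv(\Phi_t(x),t)$ is symmetric. By Brenier's theorem [Bre91], $T_{\rm OT}$ is the almost everywhere unique gradient of a convex function that pushes $\mathcal N(0,I)$ to $\mu$. Translating $\mu$ translates both maps.

**Split mixtures.** We say that $\mu$ *splits* if it is a product measure over an orthogonal decomposition of $\mathbb R^d$ in which every factor either is one-dimensional or is a mixture of spherical Gaussians with a common centre.

**Notation.** The dot product is extended bilinearly to $\mathbb C^d$, and $\xi\wedge\zeta=\xi\zeta^\top-\zeta\xi^\top$. A dot over a function of $(z,t)$ denotes $\partial_t$ at fixed $z$. The letter $c$ denotes positive constants that may change.

## 3 Illustration: the three-Dirac mixture and other finite data sets

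*One sentence: before the noise is gone, only grids are sampled optimally.*

For $t<1$, formula (2) also makes sense when the $\Sigma_k$ are merely positive semidefinite. Theorem 1 below has the following consequence.

**Corollary 1** (One time decides all times). *Let $\mu$ be a finite mixture of possibly degenerate Gaussians, and fix $t\in(0,1)$. Then $\Phi_t$ is the OT map from $\mathcal N(0,I)$ to $\rho_t$ if and only if $\mu$ splits. For finitely supported $\mu$, this means that its coordinates in some orthonormal basis are independent.*

*Proof. Idea: a stopped flow is the complete flow for another target.* By (2), the flow with target $\rho_t$ is $s\mapsto\Phi_{st}$, and $\rho_t$ is of the form (1). Splitting is a property of the weighted list of components, and it is unaffected by $(m_k,\Sigma_k)\mapsto(tm_k,C_k(t))$. Now apply Theorem 1. A finitely supported concentric spherical mixture is a point mass, which gives the last claim. $\square$

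Three points form a grid only if they are collinear. So a non-collinear three-Dirac mixture is sampled optimally at no time in $(0,1)$, whatever its weights.

## 4 The mixture case: when flow matching is optimal transport

*One sentence: the lowest exponential in the density selects a factor, and its interactions force that factor to split off.*

### 4.1 The theorem

**Theorem 1** (Optimality $\iff$ splitting). *For the source $\mathcal N(0,I_d)$ and any target (1), the following are equivalent:*

- (i) *$\mu$ splits;*
- (ii) *$DT_1$ is symmetric on some non-empty open set;*
- (iii) *$T_1=T_{\rm OT}$;*
- (iv) *$[A_s,A_t]=0$ for all $s,t\in[0,1]$, along every trajectory.*

The proof runs (i) $\Rightarrow$ (iv) $\Rightarrow$ (iii) $\Rightarrow$ (ii) $\Rightarrow$ (i).

### 4.2 Forward direction: splitting $\Rightarrow$ equality

Under (i), the velocity acts separately on the factors. On a line the generators are scalars. On a centred spherical factor, trajectories follow rays, so the generators lie in the span of $I$ and $xx^\top$. This gives (iv).

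Under (iv), $DT_1=\exp\int_0^1A_t\,dt$ is symmetric positive definite, so $T_1$ is the gradient of a convex function. This gives (iii), which implies (ii).

For the rest of Section 4 we assume (ii). By analyticity, $DT_1$ is symmetric everywhere. A single Gaussian splits in an eigenbasis, so we also assume $K\ge1$.

### 4.3 A dominant component

Choose a component, label it $0$, and translate so that $m_0=0$. Put $\Sigma=\Sigma_0$, $W=C_0(t)$ and $z=W^{-1/2}x$. The ratio of the $k$-th term of $\rho_t$ to the zeroth is $E_k=e^{-\Delta_k}$, where

$$\Delta_k=\tfrac12z\cdot G_kz+l_k\cdot z+c_k,\qquad G_k=W^{1/2}C_k^{-1}W^{1/2}-I,\qquad l_k=-tW^{1/2}C_k^{-1}m_k.\tag{3}$$

The coefficients $G_k,l_k,c_k$ are real on $[0,1]$ and holomorphic near it, with $G_k=O(t^2)$ and $l_k=O(t)$. The flow becomes

$$\dot z=\Gamma\,\nabla\log u,\qquad \Gamma=(tW)^{-1},\qquad u=1+\sum_{k\ge1}E_k,\tag{4}$$

and $T_1(z(0))=\Sigma^{1/2}z(1)$. Write $p_k=\nabla\Delta_k$. Let $q_k$ be the degree of $\Delta_k$ in $z$, which is $2$ if $\Sigma_k\ne\Sigma$ and $1$ otherwise.

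**Lemma 1** (Dominance). *One can choose component $0$ and a non-empty open set of $n\in\mathbb R^d$ with the following property. For each $k\ge1$, the coefficient of $R^{q_k}$ in $\Delta_k(Rn,t)$ is $g_k(t)^{q_k}$, where $g_k$ is real-analytic on $[0,1]$, $g_k(0)=0$ and $g_k'>0$.*

*Proof. Idea: maximise lexicographically.* We construct orthonormal vectors $e_i$ and numbers $\lambda_i$ successively. At stage $i$, retain the components with $\Sigma_ke_j=\lambda_je_j$ for all $j<i$. Let $\lambda_i$ be the largest eigenvalue of their covariances on $\{e_1,\dots,e_{i-1}\}^\perp$, and let $e_i$ be a corresponding eigenvector. The components that survive all stages share one covariance. Among them, choose the one whose mean is lexicographically largest in this basis. Take $n=\sum_i\varepsilon^{i-1}e_i$ with $\varepsilon>0$ small.

If $q_k=1$, then $\dot l_k=-W^{-3/2}m_k$, and the first non-zero coordinate of $m_k$ is negative. Hence $n\cdot\dot l_k\ge c$ on $[0,1]$.

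If $q_k=2$, let $i$ be the first index with $\Sigma_ke_i\ne\lambda_ie_i$. Then $G_ke_j=0$ for $j<i$. Moreover, $e_i\cdot G_ke_i$ is an average of the functions

$$\frac{t^2(\lambda_i-s)}{1+t^2(s-1)}$$

over eigenvalues $s\le\lambda_i$ of $\Sigma_k$, with positive weight on some $s<\lambda_i$. Its derivative is at least $ct$, while all entries of $\dot G_k$ are $O(t)$. Hence $n\cdot\dot G_kn\ge ct$ for small $\varepsilon$.

Both inequalities persist for nearby $n$, and they give the claim. $\square$

Let $\mathbb F$ be the countable field of real numbers algebraic over the entries of the $m_k$ and $\Sigma_k$. Fix $n$ as in Lemma 1 with coordinates algebraically independent over $\mathbb F$. Then a polynomial over $\mathbb F$ that vanishes at $n$ vanishes identically. We refer to this as *genericity of $n$*.

**Levels.** Put $\phi_k(R)=\Delta_k(Rn,1)-\Delta_k(0,1)$. This is a real polynomial of degree $q_k$ with positive leading coefficient. A *level* is a sum $\phi=\sum_k\beta_k\phi_k$ with integers $\beta_k\ge0$. Each level has finitely many such representations. We order levels by their values at large positive $R$.

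By genericity of $n$, a level determines $\sum_k\beta_k\Delta_k(\cdot,1)$ up to a constant. In particular the $\phi_k$ are distinct, and we label the smallest $\phi_1$.

### 4.4 Keystone: the symmetry holds level by level

Now let $R$ be complex and $r=|R|$. A statement holds *on a sector* if it holds on each closed subsector for large $r$, with constants that may depend on the subsector. For small $\delta,\kappa>0$ put

$$t_0=\delta e^{-3\pi i/8},\qquad t_1=1+\delta e^{-5\pi i/8},$$

$$\mathcal S=\{\tfrac\pi4-\kappa<\arg R<\tfrac\pi2+\kappa\},\qquad \mathcal S_-=\{\tfrac\pi4-\kappa<\arg R<\tfrac\pi4\}.$$

Let $\Psi(z;\theta)$ be the flow of (4) along the segment $[t_1,1]$, with each $E_k$ replaced by $\theta_kE_k$. Define

$$M(R,\epsilon)=D_z\Psi(Rn;\theta)\quad\text{at}\quad\theta_k=\epsilon_ke^{\phi_k(R)}.$$

**Lemma 2** (Factorisation). *If $\delta$ and then $\kappa$ are small enough, $M$ is bounded and holomorphic for $R\in\mathcal S$ and $\epsilon$ in a fixed polydisc about $0$. There is a holomorphic matrix $Y(R)=\Sigma^{-1/2}+O(r^{-2})$ on $\mathcal S$ such that $F=MY-(MY)^\top$ satisfies*

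$$F\big(R,e^{-\phi_1(R)},\dots,e^{-\phi_K(R)}\big)=O(e^{-cr^2})\quad\text{on }\mathcal S_-,\tag{5}$$

*with $c$ independent of the subsector.*

*Proof. Idea: move the time interval into the lower half-plane, where component $0$ stays dominant.*

*Step 1 (where the flow is harmless).* For $|z-Rn|\le\eta r$ and $t$ near $[0,1]$,

$$\Delta_k=(Rg_k)^{q_k}+O\big(\eta|Rt|^{q_k}+|Rt|^{q_k-1}+1\big),\qquad p_k=O\big(|t|(1+|Rt|)\big).$$

Call a convex set of times *safe* if on it $|Rt|\ge\sigma$ and $|\arg(Rg_k)|\le\pi/(2q_k)-c_0$ for every term of $u$. Take $\sigma$ large and $\eta$ small in terms of $c_0>0$. On a safe set we then have $|u-1|\le\frac12$, and the field (4) is $O(e^{-c|Rt|})$. Its integral along any segment is $O(1/r)$. Solutions starting well inside the ball $|z-Rn|\le\eta r$ are therefore holomorphic on the safe set and move by $O(1/r)$.

The same conclusion holds on $[0,\sigma/R]$. Indeed, as $r\to\infty$, the function $\Delta_k(Rn,s/R)$ converges uniformly in $s\in[0,\sigma]$ to a real function. After decreasing $\eta$, we have $|u|\ge\frac12$ there, and the field is bounded. All our time paths begin with this segment. By path independence on safe sets, enlarging $\sigma$ does not change the maps below.

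*Step 2 (safe sets).* By Lemma 1, $\arg g_k(t)=\arg t+O(\delta)$ within distance $\delta$ of $[0,1]$, and $\operatorname{Im}g_k(t)$ has the sign of $\operatorname{Im}t$. On the trapezoid with vertices $0,t_0,t_1,1$ this gives

$$-3\pi/8-O(\delta)\le\arg g_k\le0.$$

On the side $[t_0,t_1]$ we have $\arg g_k\le-2\kappa$ if $\kappa$ is small. The following sets are therefore safe:

- (a) $[\sigma/R,1]$, for $0\le\arg R<\pi/4$;
- (b) the convex hull of $\sigma/R,t_0,t_1,1$, for $R\in\mathcal S_-$;
- (c) $[\sigma/R,t_0]$, for $R\in\mathcal S$;
- (d) $[t_0,t_1]$, for $R\in\mathcal S$, after the terms with $q_k=2$ are deleted from $u$.

For $R\in\mathcal S_-$, the terms deleted in (d) are $O(e^{-cr^2})$ on $[t_0,t_1]$, with a single $c$.

*Step 3 (up to $t_1$).* For $R\in\mathcal S$, let $L$ be the flow along $0\to\sigma/R\to t_0\to t_1$, with the deletion (d) on the last piece. It is holomorphic on a ball of radius comparable to $r$ about $Rn$, and it is locally independent of $R$. Since $L(x)=x+O(1/r)$, Cauchy's estimate gives $DL=I+O(r^{-2})$. Hence there is a holomorphic $x(R)=Rn+O(1/r)$ with $L(x(R))=Rn$. Put

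$$Y(R)=DL(x(R))\,\Sigma^{-1/2}.$$

*Step 4 (the last side).* On $[t_1,1]$, the function $\dot\Delta_k$ is a positive multiple of $R^{q_k}(1+O(\delta+\eta+1/r))$. Also $|q_k\arg R-5\pi/8|\le3\pi/8+2\kappa$ on $\mathcal S$. So if $t'$ precedes $t$ on this side,

$$\operatorname{Re}\big(\Delta_k(z,t')-\Delta_k(z,t)\big)\ge cr^{q_k}|t-t'|\qquad(|z-Rn|\le\eta r).\tag{6}$$

For $|z-Rn|\le1/r$ it follows that $\theta_kE_k=O(|\epsilon_k|e^{-cr^{q_k}|1-t|})$. Since $p_k=O(r^{q_k-1})$, the integral of the field is $O(|\epsilon|/r)$ for small $\epsilon$. Thus $\Psi$ is holomorphic for $|z-Rn|<1/(2r)$, with $\Psi-z=O(1/r)$. Cauchy's estimates give $M=O(1)$, and $D^2\Psi=O(r)$ on a ball of half that radius.

*Step 5 (symmetry).* By (a), the flow along $0\to\sigma/R\to1$ continues $\Sigma^{-1/2}T_1$ analytically from real $R$ to $\mathcal S_-$. Symmetry of $DT_1$ survives this continuation. By (b), the continuation equals $\Psi(\cdot\,;1)\circ\tilde L$, where $\tilde L$ is defined like $L$ without the deletion. Hence $D\Psi\,D\tilde L\,\Sigma^{-1/2}$ is symmetric. By Gronwall's and Cauchy's inequalities, $\tilde L-L$ and its derivative are $O(e^{-cr^2})$. Evaluating at $x(R)$ gives (5). $\square$

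Expand $\Psi=\sum_\beta\theta^\beta\Psi_\beta$. For a level $\phi$, let $\Psi_\phi$ be the sum of the $\Psi_\beta$ with $\sum_k\beta_k\phi_k=\phi$, and put

$$M_\phi=e^{\phi(R)}D\Psi_\phi(Rn).$$

This is the corresponding sum of Taylor coefficients of $M$ in $\epsilon$, so it is bounded. Note that $M_0=I$. We write $\equiv$ for equality up to $O(e^{-cr})$.

**Proposition 1** (Separation). *On $\mathcal S$ we have $Y\equiv Y^\top$, and $M_\phi Y\equiv YM_\phi^\top$ for every level $\phi$.*

*Proof. Idea: peel off the exponentials near the rays on which they stop decaying.* Call a function *$q$-small* on a sector if it is $O(e^{-cr^q})$ there. We use two facts.

(A) Let $f$ be holomorphic on a sector $\mathcal U$, with $\log^+|f|=o(r^q)$. If $f$ is $q$-small on some open subsector, then it is $q$-small on $\mathcal U$.

This follows from the two-constants theorem [Ran95]. That theorem says that a holomorphic function bounded by $B$ on a domain, and by $b\le B$ on a closed disc in it, is bounded by $b^\vartheta B^{1-\vartheta}$ on any given compact subset. Here $\vartheta>0$ depends only on the three sets. Apply it to $\zeta\mapsto f(r\zeta)$ on a fixed annular sector.

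(B) Let $\mathcal U$ contain the ray $\arg R=\pi/(2q)$. Let $f_0,f_1,\dots$ be holomorphic on $\mathcal U$ with $\log^+|f_j|=o(r^q)$, and let $\omega_0<\omega_1<\cdots$ be real. Suppose that, on a sector immediately below the ray, each $N$ admits $\omega>\omega_N$ with

$$\sum_{j\le N}f_j\,e^{-\omega_jR^q}=O(e^{-cr^q})+O\big(|e^{-\omega R^q}|\big),$$

where $c$ is independent of the subsector. Then every $f_j$ is $q$-small on $\mathcal U$.

To prove this, suppose inductively that $f_0,\dots,f_{N-1}$ are $O(e^{-c'r^q})$ near the ray. Choose a closed subsector below the ray on which

$$0<\operatorname{Re}R^q,\qquad(|\omega_0|+|\omega_N|)\operatorname{Re}R^q\le\tfrac12\min(c,c')\,r^q.$$

Multiplying the hypothesis by $e^{\omega_NR^q}$ shows that $f_N$ is $q$-small there. Now apply (A).

Write levels as $\phi=aR^2+bR$, and put $F_{a,b}=M_\phi Y-(M_\phi Y)^\top$. The values of $a$ form a discrete set. For each $a$, the values of $b$ form a discrete set that is bounded below. Consider

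$$f_a(R)=\sum_bF_{a,b}(R)\,e^{-bR}\qquad\text{on}\quad\mathcal U=\{\tfrac\pi4-\kappa<\arg R<\tfrac\pi2\}.$$

Only finitely many exponents of the variables $\epsilon_k$ with $q_k=2$ occur in $f_a$. The other variables $\epsilon_k=e^{-\phi_k(R)}$ tend to zero on $\mathcal U$. So $f_a$ is holomorphic on $\mathcal U$, with $\log^+|f_a|=O(r)$.

By (5), $\sum_af_ae^{-aR^2}=O(e^{-cr^2})$ on $\mathcal S_-$. Cauchy's bounds on the Taylor coefficients of $F$ give the tail estimate required in (B). Applying (B) with $q=2$, we find that each $f_a$ is $2$-small on $\mathcal U$.

In particular $f_a=O(e^{-r})$ on $\mathcal U$. Apply (B) again, with $q=1$ and the sector $\mathcal S$, to the series defining $f_a$. It gives $F_{a,b}\equiv0$. Level $0$ yields $Y\equiv Y^\top$, and the other identities follow. $\square$

**Computing the levels.** From now on fix $\arg R=3\pi/8$. The $\Psi_\phi$ are obtained by Picard iteration, giving $E_k$ the level $\phi_k$ and adding levels in products. Let $\Delta$ be a sum of exponents $\Delta_k$, of degree $q$. Let $h$ be holomorphic with $h,\dot h=O(r^j)$. Integration by parts and (6) give

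$$\int_{t_1}^th\,e^{-\Delta}\,dt'=e^{-\Delta}\Big(-\frac{h}{\dot\Delta}+O(r^{j-2q})+O\big(r^{j-q}e^{-cr|t-t_1|}\big)\Big).\tag{7}$$

We omit the last error below. It is exponentially small at $t=1$, and it remains so after a further integration, because (6) supplies a weight $e^{-cr|1-t|}$. If the bounds on $h$ hold for $|z-Rn|\le\eta r$, the bracket may be differentiated in $z$, and each derivative gains a factor $1/r$.

Integrals without limits run over $[t_1,1]$, and expressions are evaluated at $z=Rn$. Note that $e^{\phi_k}E_k(Rn,1)$ is a non-zero constant.

### 4.5 The lowest component selects a factor

Let $H$ be a non-zero subspace of an eigenspace of $\Sigma$, with orthogonal projection $\Pi$. We distinguish two kinds of Gaussian $\mathcal N(m,S)$:

- It is *inner* if $S-\Sigma$ is a multiple of $\Pi$ and $m\in H$, with $m=0$ when $\dim H\ge2$.
- It is *outer* if $S=\Sigma$ on $H$ and $m\perp H$.

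For an inner Gaussian, the exponent (3) depends on $z$ only through $\Pi z$, and only through $\Pi z\cdot\Pi z$ when $\dim H\ge2$. For an outer Gaussian it does not depend on $\Pi z$.

**Lemma 3** (First factor). *Component $1$ is inner for some such $H$, and $\Sigma_1\preceq\Sigma$.*

*Proof. Idea: level $\phi_1$ finds an eigenspace, and level $2\phi_1$ forbids $p_1$ to turn.* We drop the index $1$ from $E,\Delta,G,l,p,q$.

*Step 1 (level $\phi_1$).* By (7), $M_{\phi_1}=e^{\phi_1}\int\Gamma(pp^\top-G)E\,dt$ is a non-zero constant times

$$\Sigma^{-1}pp^\top/\dot\Delta\,\big|_{t=1}+O(r^{-2}).\tag{8}$$

Proposition 1 gives $p\wedge\Sigma^{1/2}p=O(r^{q-2})$ at $t=1$.

If $q=1$, then $p=-\Sigma^{-1/2}m_1$ is constant, so it is an eigenvector of $\Sigma$. We take $H=\mathbb Rm_1$.

Now let $q=2$. By genericity of $n$, the quadratic and linear parts of $(Gz+l)\wedge\Sigma^{1/2}(Gz+l)$ vanish. The quadratic part puts the range of $G$ in a single eigenspace $V$ of $\Sigma$, with eigenvalue $\lambda$. The linear part then reads $Gz\wedge(\Sigma^{1/2}-\sqrt\lambda)l=0$. The second factor is orthogonal to $V$, so it vanishes, and $l\in V$.

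By (3), $\Sigma_1=\Sigma$ on $V^\perp$ and $m_1\in V$. Hence at all times $E$ depends only on the $V$-coordinates. On $V$, the matrix $\Gamma$ is a scalar $\gamma(t)$.

*Step 2 (level $2\phi_1$).* Put $\chi(z,t)=\int_{t_1}^t\gamma E\,dt'$. Then $M_{\phi_1}=e^{\phi_1}\nabla^2\chi|_{t=1}$ is symmetric. At most one component has level $2\phi_1$. Denote its term by $E'$, with $E'=0$ if there is none. Its exponent at $t=1$ is $2\Delta$ up to a constant, so it too depends only on the $V$-coordinates. Picard iteration gives

$$M_{2\phi_1}=e^{2\phi_1}\int\gamma\,\Big(\nabla^2\big(E'-\tfrac12E^2\big)+\nabla^3E[\nabla\chi]+\nabla^2E\,\nabla^2\chi\Big)dt.$$

By (7), each term is a bounded scalar times $pp^\top/\dot\Delta$ at $t=1$, plus $O(r^{-2})$. Comparing with (8), we can write $M_{2\phi_1}=\alpha(R)M_{\phi_1}+Z$, where $\alpha$ is bounded and $Z=O(r^{-2})$ is supported on $V\times V$.

Proposition 1 gives $ZY\equiv YZ^\top$. Since $Y=\Sigma^{-1/2}+O(r^{-2})$, we get $Z-Z^\top=O(r^{-4})$. That is,

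$$e^{2\phi_1}\int\gamma\,[\nabla^2E,\nabla^2\chi]\,dt=O(r^{-4}).$$

Write $\chi=fE$. By (7), $\nabla f=\gamma\dot p/\dot\Delta^2+O(r^{-5})$ and $\nabla^2f=O(r^{-4})$. Therefore

$$[\nabla^2E,\nabla^2\chi]=E^2\big[pp^\top-G,\ \nabla^2f-p\,\nabla f^\top-\nabla f\,p^\top\big]=E^2\Big(-\frac{\gamma\,(p\cdot p)\,p\wedge\dot p}{\dot\Delta^2}+O(r^{-2})\Big).$$

Applying (7) once more gives $(p\cdot p)\,p\wedge\dot p/\dot\Delta^3=O(r^{-4})$ at $t=1$. Both $|p\cdot p|$ and $|\dot\Delta|$ are comparable to $r^2$, so $p\wedge\dot p=O(1)$. By genericity of $n$, the quadratic and linear parts of $p\wedge\dot p$ vanish identically in $z$.

*Step 3 (reading the identity).* Diagonalise $\Sigma_1$ on $V$, with eigenvalues $s_i$. In terms of $\tau=t^{-2}-1$, the $i$-th coordinate of $p$ is

$$\frac{\lambda-s_i}{s_i+\tau}\,z_i-\frac{\sqrt{\lambda+\tau}}{s_i+\tau}\,m_{1,i}.$$

At $\tau=0$, the logarithmic $\tau$-derivatives of the two coefficients, when these are non-zero, are $-1/s_i$ and $1/(2\lambda)-1/s_i$.

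Call $i$ *active* if $s_i\ne\lambda$. The coefficient of $z_iz_j$ in the $(i,j)$ entry of $p\wedge\dot p$ shows that all active $s_i$ have one value $s$. Since $n\cdot Gn>0$, we have $s<\lambda$. For active $i$ and $j\neq i$, the coefficient of $z_i$ gives

$$m_{1,j}\Big(\frac1{2\lambda}-\frac1{s_j}+\frac1s\Big)=0.$$

The bracket is positive, because $s_j\ge s$. So $m_{1,j}=0$. We take $H$ to be the span of the active directions. $\square$

In both cases, write $V$ for the eigenspace containing $H$, $\lambda$ for its eigenvalue, and $\gamma$ for the value of $\Gamma$ on it. Put $q=q_1$ and $\chi=\int_{t_1}^t\gamma E_1\,dt'$. By construction, $\Pi$ has entries in $\mathbb F$.

### 4.6 The converse

**Proposition 2** (Converse). *Under (ii), $\mu$ splits.*

*Proof. Idea: the lowest term that violates the product structure interacts with $E_1$, and nothing at that level is large enough to cancel the result.*

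*Step 1 (the lowest defect).* Let $u_{\rm in}$ be $1$ plus the sum of the inner $E_k$, and define $u_{\rm out}$ likewise. The product of an inner and an outer term again has the form (3). It corresponds to the Gaussian with the $H$-marginal of the first and the $H^\perp$-marginal of the second. Collecting terms, we obtain

$$u=u_{\rm in}u_{\rm out}+\sum_j\tilde E_j.$$

The $\tilde E_j$ are non-zero real multiples of Gaussian ratios of the form (3). They have distinct levels, and none is inner or outer.

If the sum is empty, $\mu$ is a product over $H\oplus H^\perp$, and its first factor is of the required kind. Then $T_1$ is a product map, so the Gaussian mixture on $H^\perp$ satisfies (ii). Induction on $d$ finishes the proof.

Suppose instead that the sum is not empty. Let $E_*$ be its term of least level, and mark its other data by a star. Then $\phi_*>\phi_1$ and $q_*\ge q$. Up to and including level $\phi_1+\phi_*$,

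$$\log u=\log u_{\rm in}+\log u_{\rm out}+\sum_j\tilde E_j-E_1E_*.\tag{9}$$

We derive a contradiction.

*Step 2 (off-diagonal blocks).* Put $e=\Pi n/|\Pi n|$ and $\xi^\perp=\xi-(e\cdot\xi)e$. For a matrix $B$, write $B_{21}=(Be)^\perp$ and $B_{12}=(B^\top e)^\perp$. Call $B$ *block-diagonal* if both vanish.

The flow driven by the first two terms of (9) acts separately on $H$ and $H^\perp$, and it acts radially on $H$ when $\dim H\ge2$. Its Jacobian at $Rn$ is therefore block-diagonal at every level. The matrices

$$\nabla^2E_1=E_1\,(p_1\cdot p_1)\big(ee^\top+O(r^{-2})\big),\qquad \nabla^2\chi=-\frac{\gamma E_1\,(p_1\cdot p_1)}{\dot\Delta_1}\big(ee^\top+O(r^{-q})\big)\tag{10}$$

are also block-diagonal, and $|p_1\cdot p_1|\asymp r^{2q-2}$.

Apply $M_{\phi_1}Y\equiv YM_{\phi_1}$ to $e$ and use (10). This gives $Y_{21}\equiv0$. Proposition 1 then yields, for every level,

$$(e\cdot Ye)\,(M_\phi)_{21}\equiv Y(M_\phi)_{12}.\tag{11}$$

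*Step 3 (the size of the defect).* Let $\nu_1,\nu_2\in\{0,1\}$ be the degrees in $R$ of $e\cdot p_*$ and $p_*^\perp$ at $t=1$. Genericity of $n$ has the following consequences.

- If $e\cdot p_*$ is constant, then $\Pi z\cdot G_*z$ vanishes identically. So $\Pi G_*=0$, which means $\Sigma_*=\Sigma$ on $H$. If the constant were zero, $E_*$ would be outer.
- If $p_*^\perp$ is constant, then $\Pi z\wedge G_*z$ vanishes identically. So $G_*$, and hence $\Sigma_*-\Sigma$, is a multiple of $\Pi$. If the constant were zero, $E_*$ would be inner.

Neither polynomial is therefore zero. The two conditions on $\Sigma_*$ do not involve $t$, so $e\cdot p_*=O(r^{\nu_1})$ and $p_*^\perp=O(r^{\nu_2})$ at all times. Moreover $(G_*e)^\perp=0$ unless $\nu_1=\nu_2=1$.

Put $\nu=\nu_1+\nu_2$. Then $(\nabla^2E_*)_{21}=E_*b$, where

$$b=(e\cdot p_*)\,p_*^\perp-(G_*e)^\perp=O(r^\nu),$$

and $b$ has degree exactly $\nu$ at $t=1$.

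At level $\phi_*$, the two off-diagonal blocks are $e^{\phi_*}\int\Gamma bE_*\,dt$ and $e^{\phi_*}\int\gamma bE_*\,dt$. By (7) and (11),

$$\big(\lambda^{-1/2}\Sigma^{-1}-\lambda^{-1}\Sigma^{-1/2}\big)\,b=O(r^{\nu-1})\qquad(t=1).$$

The kernel of this matrix is $V$. Writing $\Pi_V$ for the projection onto $V$, we conclude that

$$|\Pi_Vb|\asymp r^\nu\qquad(t=1).\tag{12}$$

*Step 4 (the interaction).* Let $\phi=\phi_1+\phi_*$ and $\psi=\int_{t_1}^t\Gamma\nabla E_*\,dt'$. Let $\tilde E$ be the term $\tilde E_j$ of level $\phi$, or $0$ if there is none. By (9), up to a block-diagonal matrix,

$$M_\phi=e^{\phi}\int(\Gamma Z+B)\,dt,$$

where

$$Z=\nabla^2(\tilde E-E_1E_*)+\nabla^3E_1[\psi]+\nabla^3E_*[\nabla\chi],\qquad B=\gamma\,\nabla^2E_1\,D\psi+\Gamma\,\nabla^2E_*\,\nabla^2\chi.$$

The matrix $Z$ is symmetric. Put $\nu'=\max(\nu_1,q-1)+\nu_2$. Each term of $Z_{21}$ is $O(r^{\nu'})$ times its exponential factor, for the following reasons.

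- For $\tilde E$ and $E_1E_*$, the gradient of the exponent at $t=1$ is $p_1+p_*$, and $p_1$ is parallel to $e$. The bounds of Step 3 apply with $\max(\nu_1,q-1)$ in place of $\nu_1$.
- The next term is $E_1(e\cdot p_1)G_1\psi^\perp$. It vanishes unless $q=q_*=2$, and then it is $O(r^{\nu_2-1})E_1E_*$.
- The vector $\nabla\chi$ is parallel to $e$ and is $O(1/r)E_1$. Also $(\nabla^3E_*[e,e])^\perp=O(r^{2\nu_1+\nu_2})E_*$. So the last term is $O(r^\nu)E_1E_*$.

Thus $\Gamma Z$ contributes $O(r^{\nu'-q_*})$ to each off-diagonal block of $M_\phi$. It contributes nothing to $\Pi_V\big((M_\phi)_{21}-(M_\phi)_{12}\big)$, because $\Gamma$ is scalar on $V$ and $e\in V$.

For $B$, formulas (7) and (10) give

$$B_{21}=-\gamma E_1E_*\,(p_1\cdot p_1)\Big(\frac{\Gamma b}{\dot\Delta_1}+O(r^{\nu-2q})\Big),\qquad B_{12}=-\gamma E_1E_*\,(p_1\cdot p_1)\Big(\frac{\gamma b}{\dot\Delta_*}+O(r^{\nu-2q})\Big).$$

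Put $U=r^{\nu+q-2-q_*}$. Then $B$ contributes $O(U)$ to each off-diagonal block of $M_\phi$. By (7), the vector $\Pi_V\big((M_\phi)_{21}-(M_\phi)_{12}\big)$ is a non-zero constant times

$$\frac{(p_1\cdot p_1)\,\Pi_Vb}{\dot\Delta_1(\dot\Delta_1+\dot\Delta_*)}\Big(1-\frac{\dot\Delta_1}{\dot\Delta_*}\Big)\Big|_{t=1}+O(Ur^{-q}).$$

By (12), the first factor has size comparable to $U$. On the other hand, (11) and $Y=\Sigma^{-1/2}+O(r^{-2})$ show that the same vector is $O(r^{-2})\,(U+r^{\nu'-q_*})$. Dividing by $U$, we find at $t=1$ that

$$1-\frac{\dot\Delta_1}{\dot\Delta_*}=\begin{cases}O(r^{-2})&\text{if }q=2\text{ and }\nu_1=1,\\ O(r^{-1})&\text{otherwise.}\end{cases}\tag{13}$$

*Step 5 (the rate determines the Gaussian).* By (13) and genericity of $n$, we have $q_*=q$, and the leading homogeneous parts of $\dot\Delta_1$ and $\dot\Delta_*$ agree at $t=1$.

If $q=1$, both covariances equal $\Sigma$, and $\dot l_k=-\Sigma^{-3/2}m_k$ gives $m_*=m_1$.

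If $q=2$, put $N_k=\Sigma_k^{-1}-\frac12\Sigma^{-1}$ for $k\in\{1,*\}$. Differentiating (3) in $\tau=t^{-2}-1$ at $\tau=0$ gives

$$\partial_\tau G_k=\Sigma^{1/2}\big(\tfrac14\Sigma^{-2}-N_k^2\big)\Sigma^{1/2},\qquad\partial_\tau l_k=\Sigma^{1/2}N_k\Sigma_k^{-1}m_k.$$

Hence $N_*^2=N_1^2$. Since $\Sigma_1\preceq\Sigma$, we have $N_1\succ0$ and $N_*+N_1\succ0$. The first inequality says that $N_1$ is the matrix absolute value of $N_*$. The second then forces $N_*=N_1$. So $\Sigma_*=\Sigma_1$, and in particular $\nu_1=1$. The stronger case of (13) now gives $\partial_\tau l_*=\partial_\tau l_1$, and therefore $m_*=m_1$.

In both cases $E_*$ corresponds to the same Gaussian as $E_1$. It is therefore inner, which contradicts Step 1. $\square$

Together with Section 4.2, this proves Theorem 1.

## 5 Discussion

*One sentence: commuting covariances remain necessary, but for mixtures they are far from sufficient.*

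The covariances of a split mixture commute pairwise. So a single non-commuting pair of components rules out optimality, however small their weights. Commutation alone does not suffice. Four unit Gaussians at the corners of a rectangle are sampled optimally only if their weights factorise.

**Edge cases.** Every mixture in dimension one splits, as does every single Gaussian. The restriction $t<1$ in Corollary 1 is necessary. Take three equally weighted atoms at the vertices of an equilateral triangle centred at the origin. The three mirror lines are invariant under the flow, and almost every trajectory converges to an atom [Bic+26]. Each of the six sectors is therefore sent to the atom in its closure. The limit is the nearest-atom map, which is optimal, although no $\Phi_t$ with $0<t<1$ is.

**Implications.** For a target (1), optimality can be decided by inspecting the parameters, without solving an ODE or a transport problem. When it fails, analyticity shows that $DT_1$ is non-symmetric on an open set of full measure. The map is then not a gradient on any non-empty open set.

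**Limits.** The theorem concerns the exact velocity, a standard Gaussian source and finitely many components. We do not classify anisotropic sources, mixture sources, or the limit $t=1$ for degenerate targets. The result is also qualitative. It gives no lower bound on the excess transport cost, and so it is compatible with the close numerical agreement reported in [Khr+23].
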